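# APPROXIMATING THE SYMMETRIC EIGENVALUE COMPLEMENTARITY PROBLEM AND NONCONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascent methods for the symmetric Eigenvalue Complementarity Problem (EiCP) maximize a Rayleigh quotient locally, with no guarantee on the eigenvalue they reach. In this paper a starting point with such a guarantee is computed in deterministic polynomial time, for every rational symmetric pair $(A,B)$ of order $n$ with $B$ positive definite. Its approximation ratio, measured against the range of the quotient on the orthant, is $O(n^{2/3}\log^{1/3}n)$. The method gives the ratio $O(n^{2/3}\log^{1/3}m)$, in the same sense, for an arbitrary quadratic function on a polytope with $n$ variables and $m$ inequalities. The classical ratio for this problem is $O(n^2)$. Both results follow from a worst-case bound for the doubly nonnegative relaxation. The exponent $2/3$ in that bound is not shown to be optimal, but it cannot be lowered below $1/2$.

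*Mathematics Subject Classification.* Primary 90C33, 90C20; Secondary 90C22, 68W25.

## 1. Introduction

Complementary eigenvalues describe the unstable modes of mechanical systems with unilateral contact. Given symmetric matrices $A,B$ of order $n$, with $B$ positive definite, and a nonempty set $J\subseteq\{1,\dots,n\}$, they are the numbers $\lambda$ that solve

$$
(\mathrm{GEiCP})_J:\ \text{Find }\lambda>0,\ x\neq0\ \text{ such that }
\begin{cases}
w=(\lambda B-A)x\\
w_{\bar J}=0\\
w_J\ge0,\ x_J\ge0\\
w_J^Tx_J=0.
\end{cases}
$$

Here $\bar J$ is the complement of $J$. The case $J=\{1,\dots,n\}$ is the (EiCP).

Queiroz, Júdice and Humes [14] identified the solutions with the stationary points of $\lambda(x)=x^TAx/x^TBx$ on the cone $x_J\ge0$ at which $\lambda(x)>0$. An ascent method therefore applies once a point with a positive quotient is known. They showed that the existence of such a point is NP-hard to decide, and listed classes of matrices for which one is easily found.

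This leaves open how good a solution can be obtained efficiently. The dominant mode corresponds to the global maximum of the quotient, and a local method may stop far below it. Ordinary eigenvalues are of little help. For $n=2$, $A=I$ and $B=ee^T+\varepsilon I$, where $e=(1,1)^T$, the quotient is below $1$ on the orthant, while the largest ordinary eigenvalue is $1/\varepsilon$. The recent enclosures in [15] require $B$ to be diagonally dominant.

Since the sign of the maximum is hard to decide, the usual measure of nonconvex optimization is adopted. A feasible point $x$ is said to maximize $f$ with *ratio* $\rho$ if

$$
f(x)-\min f\ \ge\ \frac{\max f-\min f}{\rho}.
$$

For a quadratic function on a polytope, the ratio $O(n^2)$ goes back to Vavasis [17] and Ye [18]; see also [7, 10]. Much better ratios are known on boxes [19], on the standard simplex [5], and under constraints with a common center [13]. For the squared Euclidean norm, the ratio $O(n/\log n)$ follows from [6]. No ratio sublinear in $n$ appears to be known for an arbitrary quadratic function under general linear constraints. A constant ratio is impossible unless NP has quasi-polynomial algorithms [3].

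In this paper the ratio $O(n^{2/3}\log^{1/3}n)$ is obtained for the Rayleigh quotient of the symmetric (GEiCP). The ratio $O(n^{2/3}\log^{1/3}m)$ is obtained for quadratic programming on polytopes with $m$ inequalities. The algorithms are deterministic and run in polynomial time on rational data. The guarantees do not depend on the inertia, the sign pattern or the conditioning of the matrices.

The paper is organized as follows. Section 2 introduces the relaxation, and section 3 contains four geometric lemmas. The method and the main theorem are presented in section 4 and applied to quadratic programming in section 5. Section 6 derives a decomposition of doubly nonnegative matrices and a lower bound. Conclusions are given in section 7.

## 2. The Rayleigh Quotient and its Relaxation

It is convenient to work on a polyhedral cone

$$
\mathcal K=\{x\in\mathbb R^n\mid Gx\ge0\},
$$

where $G$ has rows $g_1^T,\dots,g_m^T$, $m\ge1$, and $Gx^0>0$ for some $x^0$. For the $(\mathrm{GEiCP})_J$, the matrix $G$ consists of the rows of the identity indexed by $J$.

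Let $\bar\lambda$ and $\underline\lambda$ be the maximum and the minimum of $\lambda(x)$ on $\mathcal K\setminus\{0\}$, and put

$$
\omega(A,B)=\max\{|\bar\lambda|,\,|\underline\lambda|\}.
$$

By [14], the $(\mathrm{GEiCP})_J$ is solvable exactly when $\bar\lambda>0$, and $\bar\lambda$ is then its largest eigenvalue.

Write $A\bullet X=\operatorname{tr}(AX)$. For $x\in\mathcal K$, the matrix $xx^T$ belongs to

$$
\mathcal D=\{X\succeq0\mid GXG^T\ge0\},
$$

where $\succeq$ is the semidefinite order and $\ge$ is meant entrywise. Hence $\lambda(x)$ may be relaxed to $(A\bullet X)/(B\bullet X)$ on $\mathcal D\setminus\{0\}$. For $G=I$, the set $\mathcal D$ is the cone of doubly nonnegative matrices. In general it is the semidefinite relaxation strengthened by all pairwise products of the constraints [2, 16].

Two standard facts are used.

1. A rational convex quadratic program can be solved exactly in polynomial time [11].
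2. Suppose that a convex body has a polynomial-time membership test and known rational inner and outer balls. Then a rational point of the body that maximizes a linear function to within $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$ [8, section 4.3]. A weakly feasible output is made feasible by moving it towards the center of the inner ball.

**Lemma 1.** *For rational data with $A\ne0$, a rational positive definite $X\in\mathcal D$ satisfying*

$$
|A\bullet X|\ge\tfrac12\,\omega(A,B)\,(B\bullet X)
$$

*can be computed in polynomial time.*

*Proof.* Let $\mathcal D_1=\{X\in\mathcal D\mid B\bullet X\le1\}$. On this set $\operatorname{tr}X\le\operatorname{tr}B^{-1}$, which gives an outer ball. A point $x^0$ is found by linear programming. For a small $\varepsilon>0$, a suitable multiple $X^0$ of $x^0(x^0)^T+\varepsilon I$ is the center of a ball of radius $\delta$ contained in $\mathcal D_1$. All these quantities can be taken of polynomial size.

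The maximum $\omega^*$ of $|A\bullet X|$ on $\mathcal D_1$ is at least $\omega(A,B)$, and at least $\delta\|A\|_F$. Fact 2, applied to $A$ and $-A$, therefore gives $X^1\in\mathcal D_1$ with $|A\bullet X^1|\ge\frac34\omega^*$. The matrix $X=\frac78X^1+\frac18X^0$ lies in $\mathcal D_1$, is positive definite, and satisfies $|A\bullet X|\ge\frac{17}{32}\omega^*$. □

The following notation is fixed from now on:

$$
p=\lceil\log_2(2m)\rceil,\qquad R(r,m)=32\,r^{2/3}p^{1/3}.
$$

## 3. Vectors with Nonnegative Inner Products

After a change of variables that turns $X$ into the identity, the condition $GXG^T\ge0$ says that no two constraint normals form an obtuse angle. Each normal is then itself a feasible point. This is the conditioning property of Lovász and Schrijver [12].

Throughout this section, $M$ is a positive semidefinite matrix of order $N$ with $\operatorname{tr}M=1$, and $|z|_M^2=z^TMz$. In particular $|z|_M\le\|z\|$, where $\|\cdot\|$ is the Euclidean norm. The vectors $a_1,\dots,a_m\in\mathbb R^N$ satisfy

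$$
a_i^Ta_j\ge0,\qquad 1\le|a_i|_M\le2\qquad\text{for all }i,j, \tag{1}
$$

and $\mathcal C=\{z\mid a_i^Tz\ge0\text{ for all }i\}$. The lemmas hold for real data. For rational data, the objects they provide are rational and computable in polynomial time.

The first lemma gives a short vector that is well inside $\mathcal C$.

**Lemma 2.** *There is a vector $c$ with $\|c\|\le1$ and $a_i^Tc\ge1$ for all $i$.*

*Proof.* Let $v=\sum_i\pi_ia_i$ be the point of least norm in the convex hull of the $a_i$. Then $a_i^Tv\ge\|v\|^2$ for all $i$, with equality whenever $\pi_i>0$.

Put $\Sigma=\sum_i\pi_ia_ia_i^T$. Its nonzero eigenvalues are those of the matrix $(a_i^Ta_j\,\pi_j)$, where $i,j$ range over the support of $\pi$. That matrix is nonnegative and all its row sums equal $\|v\|^2$. Hence $\Sigma\preceq\|v\|^2I$, and

$$
1\le\sum_i\pi_i|a_i|_M^2=M\bullet\Sigma\le\|v\|^2 .
$$

The vector $c=v/\|v\|^2$ has the required properties. It is computed by fact 1. □

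The second lemma is Moreau's decomposition. By (1), both of its parts are feasible.

**Lemma 3.** *Every $b\in\mathbb R^N$ can be written as $b=b^+-b^-$, with $b^\pm\in\mathcal C$ and $\|b^+\|^2+\|b^-\|^2=\|b\|^2$.*

*Proof.* Let $b^+$ be the projection of $b$ onto the cone generated by the $a_i$, computed by fact 1, and let $b^-=b^+-b$. The optimality conditions give $a_i^Tb^-\ge0$ and $(b^+)^Tb^-=0$. Finally, $b^+\in\mathcal C$ by (1). □

The third lemma selects a few well separated normals, and leaves a subspace on which all normals are short. The exchange argument is the one used in rank-revealing factorizations [9].

**Lemma 4.** *Let $P$ be an orthogonal projector of rank $r$, and let $s>0$. There are a set $T\subseteq\{1,\dots,m\}$ with $|T|\le r$, vectors $b_i$ for $i\in T$, and an orthogonal projector $\Pi$ such that*

$$
P=\Pi+\sum_{i\in T}Pa_ib_i^T,\qquad
\|b_i\|\le\frac2s\ \ (i\in T),\qquad
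\|\Pi a_j\|\le s\ \ (1\le j\le m).
$$

*Proof.* Put $u_i=Pa_i$ and $U_T=\operatorname{span}\{u_i\mid i\in T\}$. Start from $T=\emptyset$ and apply the following moves for as long as one is possible:

* add an index $j$ with $\operatorname{dist}(u_j,U_T)>s$;
* delete an index $i\in T$ with $\operatorname{dist}(u_i,U_{T\setminus\{i\}})<s/2$.

The selected vectors remain linearly independent. Each move more than doubles the quantity

$$
(2/s^2)^{|T|}\det(u_i^Tu_j)_{i,j\in T}.
$$

This quantity starts at $1$. By Hadamard's inequality it never exceeds $\max\{1,\,2\max_i\|u_i\|^2/s^2\}^r$. The process therefore stops, after polynomially many moves if the data are rational.

Let $(b_i)_{i\in T}$ be the basis of the final $U_T$ that is dual to $(u_i)_{i\in T}$. Then

$$
\|b_i\|=1/\operatorname{dist}(u_i,U_{T\setminus\{i\}})\le2/s,
$$

and $\sum_{i\in T}u_ib_i^T$ is the orthogonal projector onto $U_T$. Subtracting it from $P$ gives an orthogonal projector $\Pi$, and $\|\Pi a_j\|=\operatorname{dist}(u_j,U_T)\le s$. □

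The last lemma treats the range of $\Pi$ by the random sign rounding of Nemirovski, Roos and Terlaky [13]. It is made deterministic by the method of conditional expectations [1].

**Lemma 5.** *Let $Q$ be symmetric, let $s>0$, and let $\Pi$ be an orthogonal projector with $\|\Pi a_i\|\le s$ for all $i$. There are a vector $z$ and a number $\psi>0$ such that, with $t=\max_i|a_i^Tz|$,*

$$
2t^2+|z|_M^2\le\psi,\qquad
|Q\bullet\Pi|\,\psi\le(6ps^2+1)\,|z^TQz| .
$$

*Proof.* For $\xi\in\{-1,1\}^N$ put $z=\Pi\xi$ and

$$
\psi=4ps^2\left(1+\sum_{i=1}^m\Big(\frac{(a_i^Tz)^2}{2ps^2}\Big)^{p}\right)+|z|_M^2 .
$$

The first inequality holds for every $\xi$, because $u\le1+u^p$ for $u\ge0$.

Now let $\xi$ be uniformly distributed. The even moments of a sum with random signs are at most those of a Gaussian variable with the same variance. Thus

$$
\mathbb E\,(a_i^Tz)^{2p}\le1\cdot3\cdots(2p-1)\,\|\Pi a_i\|^{2p}\le p^ps^{2p}.
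$$

Since $m2^{-p}\le\frac12$ and $\mathbb E|z|_M^2=M\bullet\Pi\le1$, it follows that $\mathbb E\psi\le6ps^2+1$.

Let $\theta=Q\bullet\Pi=\mathbb E\,z^TQz$. The polynomial

$$
h(\xi)=(6ps^2+1)\operatorname{sign}(\theta)\,z^TQz-|\theta|\,\psi
$$

has nonnegative mean. Fix $\xi_1,\dots,\xi_N$ in turn, never decreasing the conditional mean of $h$. At the end $h(\xi)\ge0$, which gives the second inequality.

Each conditional mean requires only moments of order at most $2p$ of affine functions of independent signs, together with means of quadratic forms. The moments are computed in polynomial time by adding one sign at a time and using the binomial formula. □

## 4. The Symmetric Eigenvalue Complementarity Problem

The lemmas are now combined. The part of the relaxed value carried by the selected normals is recovered with a loss of order $r/s$, where $r$ is the rank of $A$. The remaining part is recovered with a loss of order $ps^2$. Balancing the two losses gives the exponent $2/3$.

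**Rounding Method.** The input is $(A,B,G)$, with $r=\operatorname{rank}A\ge1$.

(0) Compute $X$ by lemma 1. Divide $A$ and $B$ by $B\bullet X$, which does not change $\lambda(\cdot)$.

(1) Factor $X=FF^T$, with $F\in\mathbb R^{n\times N}$. Set $Q=F^TAF$ and $M=F^TBF$. Let $a_i$ be $F^Tg_i$ multiplied by a power of two, so that $1\le|a_i|_M\le2$.

(2) Let $s$ be the power of two with $(r/p)^{1/3}\le s<2(r/p)^{1/3}$. Let $P$ be the orthogonal projector onto the range of $Q$.

(3) Compute $c$ by lemma 2, then $T$, $b_i$, $\Pi$ by lemma 4, then $b_i^\pm$ by lemma 3, and $z$, $t$ by lemma 5.

(4) Form the list

$$
\mathcal L=\{c,\ tc+z,\ tc-z\}\ \cup\ \{b_i^+,\ b_i^-,\ a_i+sb_i^+,\ a_i+sb_i^-\mid i\in T\}.
$$

Among the nonzero vectors $x=Fv$ with $v\in\mathcal L$, return one that maximizes $|\lambda(x)|$.

**Theorem 6.** *Let $A$ be symmetric of rank $r\ge1$, let $B$ be symmetric positive definite, and let $\mathcal K$ be defined by $m$ strictly feasible inequalities. Then*

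$$
|A\bullet X|\ \le\ R(r,m)\ \omega(A,B)\ (B\bullet X)\qquad\text{for all }X\in\mathcal D. \tag{2}
$$

*For rational data, the Rounding Method runs in deterministic polynomial time and returns a rational $x\in\mathcal K\setminus\{0\}$ with*

$$
|\lambda(x)|\ \ge\ \frac{\omega(A,B)}{2R(r,m)}. \tag{3}
$$

*Proof.* Run steps 1 to 4 from an arbitrary positive definite $X\in\mathcal D$, with the data scaled so that $B\bullet X=1$. Then $\operatorname{tr}M=1$, $\operatorname{tr}Q=A\bullet X$ and $\operatorname{rank}Q=r$. Moreover,

$$
|F^Tg_i|_M^2=g_i^TXBXg_i>0,\qquad (F^Tg_i)^T(F^Tg_j)=g_i^TXg_j\ge0 .
$$

So the scaling in step 1 is possible and (1) holds.

A vector $v$ lies in $\mathcal C$ exactly when $Fv\in\mathcal K$. By lemmas 2 and 3 and the definition of $t$, the whole list $\mathcal L$ lies in $\mathcal C$. Also $Fc\ne0$, because $GFc>0$. Hence the output $x$ is well defined and feasible. Write $\alpha=|\lambda(x)|$ and $q(v)=v^TQv$. Then

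$$
|q(v)|\le\alpha\,|v|_M^2\qquad\text{for all }v\in\mathcal L, \tag{4}
$$

where both sides vanish if $Fv=0$.

Since $QP=Q$, lemma 4 gives

$$
A\bullet X=\operatorname{tr}(QP)=Q\bullet\Pi+\sum_{i\in T}b_i^TQa_i . \tag{5}
$$

For $i\in T$ one has the identity

$$
2s\,b_i^TQa_i=q(a_i+sb_i^+)-q(a_i+sb_i^-)-s^2q(b_i^+)+s^2q(b_i^-).
$$

By (1), $|a_i+sb_i^\pm|_M^2\le8+2s^2\|b_i^\pm\|^2$. Therefore (4) and lemmas 3 and 4 yield

$$
2s\,|b_i^TQa_i|\le\alpha\,\big(16+3s^2\|b_i\|^2\big)\le28\,\alpha . \tag{6}
$$

For the first term of (5), use the identity

$$
2q(z)=q(tc+z)+q(tc-z)-2t^2q(c).
$$

By (4), the parallelogram law and $|c|_M\le1$, it gives $|q(z)|\le\alpha(2t^2+|z|_M^2)\le\alpha\psi$. As $\psi>0$, lemma 5 implies

$$
|Q\bullet\Pi|\le(6ps^2+1)\,\alpha . \tag{7}
$$

Write $s=u\,(r/p)^{1/3}$, with $1\le u<2$. On this interval $14/u+6u^2\le31$. Combining (5), (6) and (7),

$$
|A\bullet X|\le\Big(\frac{14r}{s}+6ps^2+1\Big)\alpha\le R(r,m)\,\alpha . \tag{8}
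$$

Since $\alpha\le\omega(A,B)$, this proves (2) for positive definite $X$. Such matrices are dense in $\mathcal D$, so (2) holds in general. For the matrix of lemma 1, inequality (8) gives (3).

It remains to carry out step 1 in rational arithmetic. Compute $X=LDL^T$ with $D$ diagonal. An entry $k/l$ of $D$ equals $kl/l^2$. Each power of two in the binary expansion of $kl$ is a square or a sum of two equal squares. So each entry of $D$ is a sum of polynomially many rational squares, and repeating and scaling the columns of $L$ gives a rational $F$ of polynomial size. The other steps are polynomial by lemmas 1 to 5. □

The consequences for the complementarity problem are as follows.

**Proposition 7.** *Consider the symmetric $(\mathrm{GEiCP})_J$ with rational data, $B$ positive definite and $J\ne\emptyset$. Let $R=R(n,|J|)$.*

(1) *A vector $x\neq0$ with $x_J\ge0$ and*

$$
\lambda(x)-\underline\lambda\ \ge\ \frac{\bar\lambda-\underline\lambda}{4R}
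$$

*can be computed in deterministic polynomial time.*

(2) *The interval $\{A\bullet X\mid X\in\mathcal D,\ B\bullet X=1\}$ contains $[\underline\lambda,\bar\lambda]$, and is contained in the dilation of $[\underline\lambda,\bar\lambda]$ by the factor $R$ about its midpoint.*

(3) *If $\bar\lambda>2R\max\{0,-\underline\lambda\}$, then the Rounding Method returns a starting point with $\lambda(x)\ge\bar\lambda/(2R)>0$.*

*Proof.* (1) Take a feasible $x^0\ne0$ and let $\mu=\lambda(x^0)$. If $A=\mu B$ there is nothing to prove. Otherwise apply theorem 6 to $(A-\mu B,B)$, for which $\omega\ge(\bar\lambda-\underline\lambda)/2$. It gives $x^1$ with

$$
|\lambda(x^1)-\lambda(x^0)|\ge(\bar\lambda-\underline\lambda)/(4R).
$$

The smaller of the two quotients is at least $\underline\lambda$, so the point with the larger one has the required property.

(2) The first inclusion is immediate. For the second, apply inequality (2) to $A-\mu B$ with $\mu=(\bar\lambda+\underline\lambda)/2$.

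(3) Here $\omega(A,B)=\bar\lambda$, so $|\lambda(x)|\ge\bar\lambda/(2R)>\max\{0,-\underline\lambda\}$. A negative quotient cannot have so large an absolute value. □

The hypothesis of part 3 holds for every nonzero $A$ whose quadratic form is nonnegative on $\mathcal K$. For the (EiCP) these are the nonzero copositive matrices. For them [14] provides some positive starting point, and proposition 7 provides one within the factor $2R$ of the largest complementary eigenvalue.

Any solution reached from the computed point by a monotone ascent method inherits its guarantee. No claim is made about the running time of that ascent.

## 5. Nonconvex Quadratic Programming

Consider the problem

$$
(\mathrm{QP})\begin{cases}\max & f(y)=y^THy+2h^Ty\\ \text{s.t.}& Cy\le b,\end{cases}
$$

where $H$ is any symmetric matrix of order $n$, and the feasible set $S$ is a nonempty polytope given by $m$ inequalities.

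**Theorem 8.** *Let the data be rational, and let $k=\operatorname{rank}H\le n$. A point $y\in S$ with*

$$
f(y)-\min_Sf\ \ge\ \frac{\max_Sf-\min_Sf}{8\,R(k+2,m)}
$$

*can be computed in deterministic polynomial time.*

*Proof.* By linear programming, restrict the problem to the affine hull of $S$ and move the origin to a relative interior point. Discard the constant term of $f$ and the constraints that have become trivial. Neither $k$ nor $m$ increases, and now $b>0$. It may be assumed that $f$ is not constant on $S$.

Compute a rational $\varepsilon>0$ with $\varepsilon\|y\|^2\le1$ on $S$, and set

$$
A=\begin{bmatrix}H&h\\h^T&0\end{bmatrix},\qquad
B=\begin{bmatrix}\varepsilon I&0\\0&1\end{bmatrix},\qquad
\mathcal K=\{(y,\tau)\mid \tau b-Cy\ge0\}.
$$

The point $(0,1)$ is strictly feasible, and $1\le\operatorname{rank}A\le k+2$.

If $(y,\tau)\in\mathcal K$ and $\tau\le0$, then $Cy\le0$. Since $S$ is bounded, $y=0$, and then $\tau=0$. So the nonzero points of $\mathcal K$ are the positive multiples of the points $(y,1)$ with $y\in S$. At these points

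$$
\tfrac12|f(y)|\le|\lambda(y,1)|\le|f(y)| .
$$

With $\Delta=\max_Sf-\min_Sf$, it follows that $\omega(A,B)\ge\Delta/4$. Theorem 6 gives $y\in S$ with $|f(y)-f(0)|\ge\Delta/(8R(k+2,m))$. The better of $y$ and $0$ is the required point. □

The ratio is $O(n^{2/3}\log^{1/3}m)$. Because it depends on the rank of $H$, auxiliary variables that do not enter the objective affect it only through $\log m$. The theorem therefore also covers projections of polytopes with polynomially many inequalities.

## 6. Doubly Nonnegative Matrices

A matrix is *completely positive* if it is a sum of matrices $xx^T$ with $x\ge0$. The constant in (2) does not depend on $B$, and this has a consequence that mentions neither $A$ nor $B$.

**Proposition 9.** *Every doubly nonnegative matrix $X$ of order $n$ can be written as $X=X_1-X_2$, where $X_1$ and $X_2$ are completely positive and*

$$
X_1+X_2\preceq R(n,n)\,X .
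$$

*Proof.* Let $R=R(n,n)$ and $G=I$, and fix a positive definite $B$. The compact set $\operatorname{conv}\{\pm xx^T\mid x\ge0,\ x^TBx=1\}$ has support function $A\mapsto\omega(A,B)$. By (2), its multiple by $R\,(B\bullet X)$ contains $X$. Hence $X=X_1-X_2$ with completely positive $X_1,X_2$ and

$$
B\bullet(X_1+X_2)\le R\,(B\bullet X). \tag{9}
$$

Let $\mathcal S$ be the set of all matrices $X_1+X_2+Y$, where $X_1,X_2$ are completely positive, $X_1-X_2=X$ and $Y\succeq0$. It is nonempty and convex. It is closed, because the semidefinite summands of a bounded sequence are bounded.

Suppose that $RX\notin\mathcal S$. Then there are a symmetric $B_0$ and $\delta>0$ with $B_0\bullet Z\ge R\,(B_0\bullet X)+\delta$ for all $Z\in\mathcal S$. As $Y\succeq0$ is arbitrary, $B_0\succeq0$. For small $\varepsilon>0$, the matrix $B=B_0+\varepsilon I$ contradicts (9). □

A polynomial factor cannot be avoided.

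**Proposition 10.** *There is a constant $\gamma>0$ such that, for all large $n$, proposition 9 fails if $R(n,n)$ is replaced by a number smaller than $\gamma\sqrt{n/\log n}$. The same holds for inequality (2) on the orthant of order $n$.*

*Proof.* Let $v_1,\dots,v_n$ be independent standard Gaussian vectors in $\mathbb R^d$, where $d=\lfloor n/C_0\rfloor$ and $C_0$ is a large absolute constant.

The $\varepsilon$-net theorem [4] states that, for fixed $\varepsilon$, a sample of size $O(d)$ meets every half-space of probability at least $\varepsilon$, with probability at least $3/4$. For $y\ne0$, the half-space $\{v\mid v^Ty<-\|y\|\}$ has probability greater than $0.15$. So, with probability at least $3/4$,

$$
\tau+v_i^Ty\ge0\ \text{ for all }i\quad\Longrightarrow\quad\|y\|\le\tau . \tag{10}
$$

For $i\ne j$ and $\theta^2\le\frac12$, one has $\mathbb E\,e^{-\theta v_i^Tv_j}=(1-\theta^2)^{-d/2}\le e^{d\theta^2}$. Put $\beta=4\sqrt{d\ln n}$ and $\theta=\beta/(2d)$. Markov's inequality gives $\Pr(v_i^Tv_j<-\beta)\le n^{-4}$. Hence the vectors can be fixed so that (10) holds and $v_i^Tv_j\ge-\beta$ for all $i,j$.

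Let $V$ have rows $(1,v_i^T)$, and let $D=\operatorname{diag}(1,I/\beta)$. Then $X=VDV^T$ is doubly nonnegative, and $V$ is injective by (10).

Suppose that $X=X_1-X_2$, with $X_1,X_2$ completely positive and $X_1+X_2\preceq\rho X$. Then $X\preceq X_1\preceq\rho X$. Write $X_1=\sum_lx_lx_l^T$ with $x_l\ge0$. Each $x_l$ lies in the range of $X$, so $x_l=V(\tau_l,y_l)$, and $\|y_l\|\le\tau_l$ by (10). Since $V$ is injective,

$$
D\ \preceq\ \sum_l\begin{bmatrix}\tau_l\\y_l\end{bmatrix}\begin{bmatrix}\tau_l\\y_l\end{bmatrix}^T\preceq\ \rho D .
$$

Therefore

$$
\frac d\beta\le\sum_l\|y_l\|^2\le\sum_l\tau_l^2\le\rho ,
$$

which proves the first claim. The second follows, because proposition 9 was deduced from (2) with the same constant. □

## 7. Conclusions and Future Work

For every symmetric pair with $B$ positive definite, the doubly nonnegative relaxation determines the range of the Rayleigh quotient on the orthant up to a dilation by $O(n^{2/3}\log^{1/3}n)$. A list of at most $4n+3$ points, built from an approximate solution of the relaxation, gives ascent methods a start with a guarantee of that order. For nonconvex quadratic programming on polytopes, the same construction replaces the ratio $O(n^2)$ by $O(n^{2/3}\log^{1/3}m)$.

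Three questions remain open. The exact exponent of the relaxation lies between $1/2$ and $2/3$ and has not been determined. Proposition 10 concerns only this relaxation, so other polynomial-time methods might do better. Finally, the analysis is for the worst case and the constants have not been optimized. The practical quality of the starting points has yet to be tested.
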